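# A SHORT PROOF OF THE SWITCHING PATHS THEOREM

Claude

*Autonomous unpublished manuscript*

Gröflin proved that a switching family of 0, ±1-vectors, with rows forming a matrix $F$, yields integer polyhedra with totally dual integral (tdi) systems. These are $x\ge 0$, $Fx\ge r$ when the columns are submodular and $r$ is supermodular, and $Fx\le r$ when the columns are modular and $r$ is submodular. In both cases $r$ is integer and integer bounds on $x$ may be added. We give one short proof for all these systems. After an explicit perturbation of $r$, the rows tight at any feasible point are the source–sink paths of an acyclic digraph, so that rounding a flow gives an integer dual optimum.

## 1. Introduction

Take two paths of an acyclic digraph which meet in a node $j$. Exchanging their portions after $j$ gives two further paths. Conversely, a finite set of paths closed under this exchange consists of all source–sink paths of an acyclic digraph, and packing such paths is a flow problem.

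Hoffman [6] generalized the max flow–min cut theorem to abstract paths with a weaker exchange, called *switching*, in which elements may be lost or reordered. Gröflin [5] also allowed signs, and so included his description [4] of the convex hull of the path-closed sets of an acyclic digraph. Later, Gaillard [3] unified coflow polyhedra with most of Gröflin's polyhedra, and Martens and McCormick [7] gave a polynomial algorithm for Hoffman's weighted 0, 1-model.

The proof in [5] first removes the bounds on $x$ by a general lemma on box total dual integrality. It then selects a dual optimum in several stages: it fixes the sum of the variables, minimizes a linear function, lexicographically minimizes the numbers of sign conflicts, and maximizes the support. The effect of switching on each of these quantities has to be followed. Finally, the support of the selected solution is represented by a network.

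We neither select nor uncross a dual solution. Instead we relax the inequality of row $f(a)$ by a small multiple of

$$w(a)=\sum_i 2^{f_i(a)}. \tag{1.1}$$

The function $w$ is submodular, and strictly so on every switch that creates, loses or cancels an entry. Such a switch therefore cannot occur between tight rows, and a count shows that the remaining switches are ordinary exchanges of paths. Hence *every* dual optimum of the perturbed problem is a flow. The bounds on $x$ need no separate lemma, and both parts of the theorem are proved together.

The digraph of consecutive elements and the use of an integer flow in it are taken from [5, Lemma 4.1], whose method goes back to [6]. We prove what we need of this construction; the induction on walks is also the usual argument for local languages in automata theory. Auxiliary weights are a standard device in uncrossing, as in Edmonds and Giles [2], and the relation between rounding and box constraints is familiar from Cook [1]. Our contribution is the weight (1.1), its use in the right-hand side, and the resulting argument.

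Section 2 contains the definitions and the theorem, and Section 3 illustrates the perturbation. Two lemmata are proved in Section 4, and the theorem in Section 5.

## 2. Switching families

Let $U$ and $A$ be finite sets. For each $a\in A$, let $f(a)\in\{0,\pm1\}^U$ be a vector whose support $S_a$ carries a linear order $\le_a$. Write $F$ for the matrix with rows $f(a)$, and for $j\in S_a$ put

$$[aj]=\{i\in S_a: i\le_a j\},\qquad [ja]=\{i\in S_a: i\ge_a j\}.$$

**Definition 2.1** [5]. The vectors form a *switching family* if to all $a,b\in A$ and $j\in S_a\cap S_b$ there are assigned $ajb,\ bja\in A$ such that

$$S_{ajb}\cap S_a\cap S_b\subseteq [aj]\cup[jb], \tag{2.1}$$

$$f_i(ajb)=f_i(a)\quad\text{for } i\in S_{ajb}\cap[bj], \tag{2.2}$$

$$f_i(ajb)=f_i(b)\quad\text{for } i\in S_{ajb}\cap[ja], \tag{2.3}$$

the same three conditions hold with $a$ and $b$ interchanged, and

$$S_{ajb}\cap S_{bja}\subseteq S_a\cap S_b. \tag{2.4}$$

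**Definition 2.2** [5]. A function $h:A\to\mathbf R$ is *submodular* if $h(ajb)+h(bja)\le h(a)+h(b)$ for all such $a,b,j$. It is *supermodular* if the reverse inequality always holds, and *modular* if equality always holds. The family is called submodular, or modular, if every column of $F$ is.

A linear system is *tdi* if, for every integer objective vector, the dual linear program has an integer optimal solution whenever it has an optimal solution. A polyhedron is *integer* if each of its nonempty faces contains an integer point. Besides linear programming duality, we use only two classical facts.

**(A)** [2, 6] A rational tdi system with integer right-hand side defines an integer polyhedron.

**(B)** [9, Chapter 11] Let $G$ be an acyclic digraph with source $s$ and sink $t$, and let integer lower and upper bounds be given on the amount of flow through each other node. If some nonnegative $s$–$t$ flow respects these bounds, then so does an integer one. Every nonnegative integer $s$–$t$ flow in $G$ is a sum of unit flows along $s$–$t$ paths.

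**Theorem 2.3** (Gröflin [5, Theorem 2.8]). *Let $F$ be the matrix of a switching family, $r\in\mathbf Z^A$ and $e,d\in(\mathbf Z\cup\{\pm\infty\})^U$. Each of the following systems is tdi and defines an integer polyhedron:*

a) $x\ge0,\ e\le x\le d,\ Fx\ge r$, *if the family is submodular and $r$ is supermodular;*

b) $e\le x\le d,\ Fx\le r$, *if the family is modular and $r$ is submodular.*

Bounds $e_i=-\infty$ and $d_i=+\infty$ are understood to be absent. If some $e_i=+\infty$ or $d_i=-\infty$, the polyhedron is empty and there is nothing to prove.

## 3. Examples

These examples are not used in the proof.

**3.1.** In Hoffman's model, $f(a)$ is the incidence vector of $S_a$, and $S_{ajb}$ is some subset of $[aj]\cup[jb]$. Its order need not agree with those of $a$ and $b$ (see [8, Section 1.2]). Here $w(a)=|U|+|S_a|$, so $w$ is strictly submodular exactly on the switches that lose an element.

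**3.2.** On the directed path $1\to2\to3$, the system for path-closed sets is $x\ge0$, $Fx\le1$. Its rows are the three unit vectors and $f(a)=(1,-1,1)$. Let $f(b)=(0,1,0)$. Both $a$ and $b$ are tight at $x=(1,1,1)$, although their signs conflict at node 2. Switching there gives $(1,0,0)$ and $(0,0,1)$.

The unit vectors have weight $4$, while $w(a)=9/2$. For $\varepsilon>0$, every solution of $Fx\le 1+\varepsilon w$ satisfies

$$f(a)x+f(b)x=x_1+x_3\le 2+8\varepsilon<2+\varepsilon\,(w(a)+w(b)).$$

After the perturbation, then, $a$ and $b$ are never tight together.

## 4. Weights and tight rows

Throughout this section the switching family is submodular, and $w$ is given by (1.1), the sum being taken over all $i\in U$.

**Lemma 4.1.** *The function $w$ is submodular. If $j\in S_a\cap S_b$ and $w(ajb)+w(bja)=w(a)+w(b)$, then*

$$f_j(a)=f_j(b),\qquad S_{ajb}=[aj]\cup[jb],\qquad [aj]\cap[jb]=\{j\}. \tag{4.1}$$

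**Proof.** There are six unordered pairs of entries:

| $\{\alpha,\beta\}$ | $\{-1,-1\}$ | $\{-1,0\}$ | $\{0,0\}$ | $\{-1,1\}$ | $\{0,1\}$ | $\{1,1\}$ |
|---|---|---|---|---|---|---|
| $\alpha+\beta$ | $-2$ | $-1$ | $0$ | $0$ | $1$ | $2$ |
| $2^\alpha+2^\beta$ | $1$ | $3/2$ | $2$ | $5/2$ | $3$ | $4$ |

Fix $i\in U$ and pass from $\{f_i(a),f_i(b)\}$ to $\{f_i(ajb),f_i(bja)\}$. By submodularity the sum does not increase, and by (2.4) we do not pass from $\{0,0\}$ to $\{-1,1\}$. So we never move to the right in the table. Since its last row is strictly increasing, $w$ is submodular, and equality means that no pair changes.

Assume now that no pair changes. Then

$$j\in S_{ajb}\subseteq S_a\cup S_b,\qquad |S_{ajb}|+|S_{bja}|=|S_a|+|S_b|.$$

Conditions (2.2) and (2.3) with $i=j$ give $f_j(a)=f_j(ajb)=f_j(b)$.

An element of $S_{ajb}$ outside $[aj]\cup[jb]$ would lie in $[bj]$ or $[ja]$. By (2.2) or (2.3) it would then lie in $S_a\cap S_b$, contrary to (2.1). Thus $S_{ajb}\subseteq[aj]\cup[jb]$, and likewise $S_{bja}\subseteq[bj]\cup[ja]$. Consequently

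$$|S_{ajb}|+|S_{bja}|\le\big(|[aj]|+|[jb]|-1\big)+\big(|[bj]|+|[ja]|-1\big)=|S_a|+|S_b|.$$

The two ends are equal, so $|S_{ajb}|=|[aj]|+|[jb]|-1$. This gives the other two assertions of (4.1). ∎

Take two new elements $s$ and $t$. For $a\in A$, let $W_a$ be the directed path which starts at $s$, visits the elements of $S_a$ in the order $\le_a$, and ends at $t$.

**Lemma 4.2.** *Let $r$ be supermodular, $\varepsilon>0$ and $\rho=r-\varepsilon w$. Suppose that $Fx\ge\rho$, and that $x_i\ge0$ whenever column $i$ is not modular. Put $T=\{a\in A:f(a)x=\rho(a)\}$. Then:*

(i) *no two rows in $T$ have opposite nonzero entries in the same column;*

(ii) *the union $G$ of the paths $W_a$, $a\in T$, is acyclic, and each of its $s$–$t$ paths is $W_a$ for some $a\in T$.*

**Proof.** For $a,b\in T$ and $j\in S_a\cap S_b$,

$$\rho(a)+\rho(b)=\big(f(a)+f(b)\big)x\ \ge\ \big(f(ajb)+f(bja)\big)x\ \ge\ \rho(ajb)+\rho(bja)\ \ge\ \rho(a)+\rho(b).$$

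The first inequality holds because each column is either modular, or submodular with $x_i\ge0$. The second follows from $Fx\ge\rho$. The third is the sum of the supermodular inequalities for $r$ and $-\varepsilon w$. Equality must hold in all of them. Hence $ajb\in T$, and Lemma 4.1 gives (4.1). In particular, (i) holds.

Any two rows $a,b\in T$ order their common elements alike, since $i<_a j$ and $j<_b i$ would put $i$ in $[aj]\cap[jb]$. As $ajb$ also belongs to $T$, its support $[aj]\cup[jb]$ is ordered by $\le_a$ on $[aj]$ and by $\le_b$ on $[jb]$. In other words,

$$W_{ajb}\ \text{ follows } W_a \text{ from } s \text{ to } j, \text{ and then } W_b \text{ from } j \text{ to } t. \tag{4.2}$$

Let $W$ be any $s$–$t$ walk in $G$. Some $W_a$ with $a\in T$ begins with the first arc of $W$. Suppose that $W_a$ agrees with $W$ up to a node $j\in U$, and choose $b\in T$ such that $W_b$ contains the next arc of $W$. By (4.2), $W_{ajb}$ agrees with $W$ for one more arc. By induction, $W=W_a$ for some $a\in T$.

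In particular, no $s$–$t$ walk repeats a node. Since every node of $G$ lies on an $s$–$t$ path, $G$ is acyclic. ∎

## 5. Proof of the theorem

By (A), only total dual integrality has to be shown. We prove it for the system

$$Fx\ge r,\qquad e\le x\le d, \tag{5.1}$$

where the family is submodular, $r$ is supermodular, and $e_i\ge0$ whenever column $i$ is not modular. Part a) follows on replacing each $e_i$ by $\max\{e_i,0\}$ and giving the redundant lower bounds the dual value zero. Part b) follows on substituting $-x$ for $x$, which gives $Fx\ge-r$, $-d\le x\le-e$.

Let $c\in\mathbf Z^U$. The dual of minimizing $cx$ subject to (5.1) is

$$\text{maximize}\quad g(y,u,v)=ry+eu-dv\qquad\text{subject to}\quad yF+u-v=c,\quad y,u,v\ge0. \tag{5.2}$$

Variables belonging to absent bounds are fixed at zero and left out of $g$. Suppose that (5.2) has an optimal solution $(y^0,u^0,v^0)$ of value $\omega$, and choose $\varepsilon>0$ so small that

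$$\omega-\varepsilon\,wy^0>\lceil\omega\rceil-1.$$

Replace $r$ by $r-\varepsilon w$. The dual constraints are unchanged, and the dual objective becomes $g-\varepsilon\,wy$, which is at most $\omega$ since $w\ge0$. So the perturbed programs have optimal solutions. Take any such solutions $x$ and $(y,u,v)$, and let $T$ and $G$ be as in Lemma 4.2. By complementary slackness, $y$ vanishes outside $T$.

Send $y_a$ units of flow along $W_a$ for each $a\in T$. By Lemma 4.2(i), the flow through a node $i\in U$ of $G$ is $\sigma_i(yF)_i$, where $\sigma_i=\pm1$ is the sign of column $i$ on $T$. By (B), there is a sum of unit flows along $s$–$t$ paths in which each of these amounts is rounded up or down. By Lemma 4.2(ii), each path used is a $W_a$ with $a\in T$. Choosing one such $a$ for each path and counting multiplicities, we obtain $z\in\mathbf Z_+^A$, vanishing outside $T$, with

$$\lfloor (yF)_i\rfloor\le (zF)_i\le\lceil (yF)_i\rceil\qquad\text{for all } i\in U. \tag{5.3}$$

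(If $i$ is not a node of $G$, all three terms are zero.)

Let $u'$ and $v'$ be the positive and negative parts of $c-zF$. If $u'_i>0$, then $(zF)_i\le c_i-1$, so $(yF)_i<c_i$ by (5.3), and hence $u_i>0$. Likewise $v'_i>0$ implies $v_i>0$. Thus $(z,u',v')$ is an integer feasible solution of (5.2) which satisfies complementary slackness with $x$. It is therefore optimal for the perturbed dual, and

$$g(z,u',v')\ \ge\ g(z,u',v')-\varepsilon\,wz\ \ge\ \omega-\varepsilon\,wy^0\ >\ \lceil\omega\rceil-1 .$$

The left-hand side is an integer, so it is at least $\omega$. Hence $(z,u',v')$ is an integer optimal solution of (5.2). ∎

**Remark 5.1.** Multiplying $r$, $e$ and $d$ by a common positive integer preserves the hypotheses on (5.1) and the optimal solutions of (5.2). The systems of Theorem 2.3 therefore remain tdi for rational $r$ and rational bounds.
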